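\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On a Conjugate Gradient Method with Inexact Gradients that Adapts to the Curvature Spectrum of a Quasar-Convex Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuruzov and Stonyakin showed that the restarted Conjugate Gradient method of Nemirovski, run with a $\delta$-inexact gradient, minimizes an $L$-smooth $\gamma$-quasar-convex function satisfying the PL-condition with constant $\mu$ to accuracy $196\delta^2/(\gamma^2\mu)$. Each halving of the residual costs $O(\varkappa^{1/2})$ iterations, where $\varkappa=L/(\gamma^2\mu)$. We give a parameter-free modification with the same two-dimensional subproblems. It replaces $196$ by any constant larger than $2$, and it replaces $L$ by a quantity determined by the whole spectrum of an unknown matrix bound on the curvature. If the eigenvalues decay as $i^{-\alpha}$, the exponent $1/2$ drops to $1/(2+\alpha)$ for $\alpha<1$, to $1/3$ for $1<\alpha\le2$, and to $1/(1+\alpha)$ for $\alpha>2$. We prove that all three exponents are optimal for deterministic methods, even with exact gradients and exact low-dimensional subproblems.
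\end{abstract}

\section*{Introduction}

Quasar-convex functions \cite{HMR} form one of the few non-convex classes on which gradient methods can be accelerated. This has been done by subspace optimization \cite{GGK}, by binary search \cite{HSS} and by randomization \cite{WW}. For gradients with an additive error $\delta$, Kuruzov and Stonyakin \cite[Theorem 3.4]{KS} analyzed Nemirovski's Conjugate Gradient (CG) method with restarts and exact two-dimensional subproblems. Under the Polyak--{\L}ojasiewicz (PL) condition, it reduces the residual from $\eps_0$ to
\begin{equation}\label{old}
\eps=\frac{196\,\delta^2}{\gamma^2\mu}\qquad\text{in}\qquad O\Big(\frac1\gamma\sqrt{\frac L\mu}\,\ln\frac{\eps_0}{\eps}\Big)\ \text{ iterations},
\end{equation}
provided that $L,\mu,\gamma,\delta$ are known. Later work treats relative errors on strongly quasar-convex functions \cite{LT}, and subspace methods that do not need the strong convexity constant \cite{KDG}.

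Estimate \eqref{old} sees only the largest curvature $L$. The linear CG method does better when the eigenvalues of the Hessian decay: it halves the residual of a quadratic in $O(\min_k\{k+\sqrt{\lambda_k/\mu}\})$ steps \cite{AL}. Liu et al.\ \cite{Liu} study bounds of this type and extend them beyond quadratics under a Lipschitz Hessian. Cube-root complexities are also known for convex problems in a given non-dual pair of norms \cite{MBGM,Log}. We are not aware of published spectrum-dependent bounds for quasar-convex functions. We find such bounds here, and they differ from the quadratic ones.

The paper contains three results.

\textbf{1. A faster method without parameters.} Theorem \ref{main} replaces the factor $\gamma^{-1}\sqrt{L/\mu}$ in \eqref{old} by a number $T_*$ defined by the curvature spectrum. This number is never of larger order and can be polynomially smaller. The theorem needs only quadratic growth, reaches the accuracy $c\delta^2/(\gamma^2\mu)$ for every $c>2$, and uses no knowledge of the problem constants.

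\textbf{2. Removal of the subproblems.} If the constants are known, the subproblems can be replaced by logarithmically many function values per iteration (Theorem \ref{nosub}). The convexity of the subproblems, assumed in \cite[Section 4]{KS}, is not needed.

\textbf{3. A lower bound.} For polynomially decaying spectra, $T_*$ is the optimal cost of one halving, up to a constant or a logarithmic factor (Theorem \ref{lower} and Corollary \ref{power}). For fast decay, star-convex functions are therefore polynomially harder for deterministic methods than quadratics with the same spectrum.

Several tools are borrowed. The search direction comes from the center of gravity method \cite{Levin}, in the form of a Bayes point \cite{HGC} with Gaussian weights as in \cite{BKLLS}. The metric is updated by Shor's space dilation \cite{Shor}. The restart test is of the type used in \cite{AKL}, and the bisection in Section \ref{sec:sub} follows \cite{HSS}. The lower bound uses a resisting oracle \cite{NY}, a smoothed maximum \cite{GN}, a separable term with a flat point as in \cite{HSS}, and the extension formula of \cite{ALM}.

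\section{Problem Statement}

We minimize over $\R^n$ a function $f$ with an $L$-Lipschitz gradient, a minimizer $x^*$ and the optimal value $f^*$. The norm is Euclidean, $\|x\|_P^2=\ip{Px}{x}$, and $\eps_0=f(x_0)-f^*$. For some $\gamma\in(0,1]$, $\mu>0$, $\delta\ge0$ and all $x$ we assume
\begin{align}
\ip{\nabla f(x)}{x-x^*}&\ge\gamma\,(f(x)-f^*) &&\text{(quasar-convexity)},\label{qc}\\
f(x)-f^*&\ge\tfrac\mu2\|x-x^*\|^2 &&\text{(quadratic growth)},\label{qg}\\
\|g(x)-\nabla f(x)\|&\le\delta &&\text{(inexact gradient)}.\label{err}
\end{align}

\begin{remark}
If the minimizer is unique, the PL-condition $\|\nabla f\|^2\ge2\mu(f-f^*)$ implies \eqref{qg} \cite{KNS}. Otherwise the proof in \cite{KS} takes for $x^*$ a minimizer nearest to the starting point of the current restart, and assumes \eqref{qc} for it. Section \ref{sec:conv} remains valid under this convention, because it applies \eqref{qg} only at such starting points.
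\end{remark}

\begin{definition}
A symmetric matrix $H$ with $0\prec H\preceq LI$ is a \emph{curvature bound} for $f$ if
\begin{equation}\label{H}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12\|y-x\|_H^2\qquad\forall x,y\in\R^n.
\end{equation}
\end{definition}

The matrix $LI$ is always a curvature bound, so \eqref{H} is not an extra assumption. Our methods do not know $H$, and the estimates hold for every admissible choice of it.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$, let $\lambda_i=0$ for $i>n$, and let $\ln_+=\max\{\ln,0\}$. Put
\[
\bar\lambda_T=\frac1T\sum_{i=1}^T\lambda_i,\qquad
\ell_T=\min\Big\{\ell>0:\ \sum_{i=1}^n\ln_+\frac{\lambda_i}{\ell}\le\frac T4\Big\},\qquad
L_T=\min\{\bar\lambda_T,\ T\ell_T\}.
\]
The complexity will be expressed through
\begin{equation}\label{Tstar}
T_*=\min\{T\in\mathbb N:\ L_T\le\gamma^2\mu T^2\}\ \le\ N:=\Big\lceil\frac1\gamma\sqrt{\frac L\mu}\,\Big\rceil .
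\end{equation}
The inequality holds because $L_T\le L$. Similarly, $T_*\le\lceil(\operatorname{tr}H/(\gamma^2\mu))^{1/3}\rceil$. For instance, a linear model $f(x)=\frac1m\sum_{j=1}^m\varphi_j(\ip{a_j}{x})$ with $|\varphi_j''|\le1$ and $\|a_j\|\le1$ has the curvature bound $H=\frac1m\sum_j a_ja_j^\top$, whose trace is at most $1$. For it $T_*\le\lceil(\gamma^2\mu)^{-1/3}\rceil$, whereas $N$ can be of order $(\gamma^2\mu)^{-1/2}$.

\section{A Subspace Optimization Method}

Nemirovski's method minimizes $f$ over the plane through $x_0$ spanned by $x_k-x_0$ and the sum of the past gradients, and then makes a gradient step. We change both the second direction and the step.

Let $\nu$ be the standard Gaussian measure on $\R^n$. Given nonzero vectors $h_0,h_1,\dots$, put $\mathcal C_0=\R^n$, $P_0=I$ and
\begin{align}
q_k&=\frac1{\nu(\mathcal C_k)}\int_{\mathcal C_k}w\,d\nu(w), &
\mathcal C_{k+1}&=\{w\in\mathcal C_k:\ \ip{h_k}{w-q_k}\ge0\},\label{cut}\\
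s_k&=\frac{P_kh_k}{\|h_k\|_{P_k}}, &
P_{k+1}&=P_k-\tfrac15s_ks_k^\top.\label{dil}
\end{align}
For a log-concave probability density, every half-space containing the centroid has mass at least $1/e$ \cite{LV}. Hence
\begin{equation}\label{grun}
e^{-k}\le\nu(\mathcal C_k)\le(1-1/e)^k .
\end{equation}
Since $s_k^\top P_k^{-1}s_k=1$, we also have $0\prec P_{k+1}\preceq P_k\preceq I$, $\det P_k=(4/5)^k$ and $\|s_k\|\le1$.

\begin{algorithm}[ht]
\caption{CG method with centroids and space dilation}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE starting point $x_0$, length $T$.
\FOR{$k=0,\dots,T-1$}
\STATE Compute $q_k$ by \eqref{cut} and put $V_k=\operatorname{Lin}(x_k-x_0,\,q_k)$.
\STATE $\hat x_k\leftarrow\arg\min\{f(x):\ x\in x_0+V_k\}$.
\STATE Let $h_k$ be the projection of $g(\hat x_k)$ onto $V_k^\perp$. If $h_k=0$, return $\hat x_k$.
\STATE Compute $\mathcal C_{k+1}$, $s_k$, $P_{k+1}$ by \eqref{cut} and \eqref{dil}.
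\STATE $x_{k+1}\leftarrow\arg\min\{f(x):\ x\in\hat x_k+\R s_k\}$.
\ENDFOR
\RETURN $x_T$
\end{algorithmic}
\end{algorithm}

As in \cite[Section 3]{KS}, the subproblems are solved exactly and we count iterations. One iteration uses one inexact gradient, one search in a plane and one on a line. The centroid needs no oracle calls, but it does need the stored vectors $h_j$ and an integral over their span. Thus an iteration takes more memory and arithmetic than in \cite{KS}.

\section{Convergence of the Method}\label{sec:conv}

\subsection{One Run with an Inexact Gradient}

The analysis rests on two lemmas, proved in Appendix \ref{appA}. The first says that the cuts cannot all be deep when a certain determinant is small. The second bounds this determinant.

\begin{lemma}\label{loc}
Let $q_k$ be given by \eqref{cut}, and let $\rho>0$ satisfy
\begin{equation}\label{det}
\ln\det\Big(I+\rho^{-2}\sum_{k=0}^{T-1}h_kh_k^\top\Big)\le\frac T2 .
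\end{equation}
Then for every $w$ with $\|w\|\le\sqrt T/2$ there is $k<T$ with $\ip{h_k}{w-q_k}<2\rho$.
\end{lemma}

\begin{lemma}\label{detlem}
Let $f$ be non-increasing along the sequence $x_0,\hat x_0,x_1,\dots,\hat x_{T-1},x_T$, and put $\eps_T=f(x_T)-f^*$. Let $h_k\ne0$ satisfy $\|h_k-\nabla f(\hat x_k)\|\le\delta$, let $s_k$ be given by \eqref{dil}, and suppose that
\begin{equation}\label{desc}
\ip{h_k}{s_k}\le\delta+\|s_k\|_H\sqrt{3\,(f(\hat x_k)-f(x_{k+1}))}\qquad(k<T).
\end{equation}
Then \eqref{det} holds with $\rho=4\delta+16\sqrt{\mathcal E/T}$, where
\[
\mathcal E=\min\{\bar\lambda_T(\eps_0-\eps_T),\ T\ell_T\eps_0\}\le L_T\eps_0 .
\]
\end{lemma}

\begin{theorem}\label{onerun}
Assume \eqref{qc}, \eqref{err} and \eqref{H}, and let $R=\|x_0-x^*\|$. The residual $\eps_T$ of the output of Algorithm \ref{alg1} satisfies $\eps_T\le\eps_0$ and
\[
\gamma\eps_T\le R\Big(\delta+\frac{16\,\delta}{\sqrt T}+\frac{64\sqrt{\mathcal E}}{T}\Big).
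\]
\end{theorem}

\begin{proof}
We may assume $R>0$. Since $x_k\in x_0+V_k$, the values of $f$ do not increase. By optimality, $\nabla f(\hat x_k)\perp V_k$. So the projection in step 4 fixes the true gradient, and $\|h_k-\nabla f(\hat x_k)\|\le\delta$. Also $\ip{h_k}{q_k}=0$. As $\hat x_k-x_0\in V_k$, inequality \eqref{qc} gives
\begin{equation}\label{margin}
\gamma\eps_T\le\gamma(f(\hat x_k)-f^*)\le\ip{\nabla f(\hat x_k)}{x_0-x^*}\le\ip{h_k}{x_0-x^*}+\delta R .
\end{equation}
This proves the claim if some $h_k$ is zero.

Otherwise, \eqref{H} shows that step 6 decreases $f$ by at least $\ip{\nabla f(\hat x_k)}{s_k}^2/(2\|s_k\|_H^2)$. Together with $\|s_k\|\le1$, this gives \eqref{desc}. Take $\rho$ from Lemma \ref{detlem} and apply Lemma \ref{loc} to $w=\sqrt T(x_0-x^*)/(2R)$. We get an index $k$ with $\ip{h_k}{x_0-x^*}<4R\rho/\sqrt T$. It remains to substitute this into \eqref{margin}.
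\end{proof}

\subsection{The Method with Restarts}

Algorithm \ref{alg2} doubles the length of a run whenever the decrease of $f$ fails to halve. It uses one value of $f$ per restart.

\begin{algorithm}[ht]
\caption{Restarts without parameters}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE starting point $z_0=x_0$.
\STATE $T_0=1$, $\Delta_{-1}=+\infty$.
\FOR{$j=0,1,\dots$}
\STATE Let $z_{j+1}$ be the output of Algorithm \ref{alg1} started at $z_j$ with length $T_j$.
\STATE $\Delta_j=f(z_j)-f(z_{j+1})$.
\STATE $T_{j+1}=2T_j$ if $\Delta_j>\Delta_{j-1}/2$, and $T_{j+1}=T_j$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let $f$ be $L$-smooth, let \eqref{qc}--\eqref{err} hold, and let $H$ be any curvature bound. Fix $c>2$, and let $\eps\in(0,\eps_0)$ satisfy $\eps\ge c\delta^2/(\gamma^2\mu)$. After
\begin{equation}\label{new}
O\Big(T_*\ln\frac{\eps_0}{\eps}+T_*\ln\frac{2N}{T_*}\Big)
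\end{equation}
inner iterations, all further points of Algorithm \ref{alg2} satisfy $f(z_j)-f^*\le\eps$. If instead every restart has length $\lceil MT_*\rceil$, then $O(T_*\ln(2\eps_0/\eps))$ iterations suffice. The constant $M$ and the implied constants depend only on $c$.
\end{theorem}

Since $T_*\le N$ and $T_*\ln(2N/T_*)\le N$, the order of \eqref{new} never exceeds $N\ln(2\eps_0/\eps)$. So \eqref{old} is the special case $H=LI$, $c=196$. No stopping rule is needed, because the method is monotone.

\begin{proof}
Put
\[
\vartheta=\sqrt{2/c},\qquad \beta=\min\{\tfrac1{12},\tfrac{1-\vartheta}2\},\qquad \chi=\vartheta+\beta<1,\qquad M=(107/\beta)^2 .
\]
Let $e_j=f(z_j)-f^*$. We only need to count the restarts with $e_j>\eps$. For them $\vartheta_j:=\sqrt{2\delta^2/(\gamma^2\mu e_j)}\le\vartheta$. By \eqref{qg}, $\|z_j-x^*\|\le\sqrt{2e_j/\mu}$. So Theorem \ref{onerun} with $T=T_j$ gives
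\begin{equation}\label{ratio}
\frac{e_{j+1}}{e_j}\le\vartheta_j+\frac{16}{\sqrt T}+91\sqrt{\frac{\min\{L_T,\ L\Delta_j/e_j\}}{\gamma^2\mu T^2}} .
\end{equation}
Call a restart \emph{long} if $T_j\ge MT_*$, and \emph{short} otherwise.

\emph{Step 1 (long restarts contract).} The ratio $L_T/T=\min\{\bar\lambda_T/T,\ell_T\}$ does not increase with $T$. For a long restart it follows that $L_T/T^2\le L_{T_*}/(T_*T)\le\gamma^2\mu/M$. Hence $e_{j+1}\le(\vartheta_j+\beta)e_j\le\chi e_j$. So there are $O(\ln(2\eps_0/\eps))$ long restarts. This already proves the statement about a fixed length.

\emph{Step 2 (long restarts have length $O(T_*)$).} The first long restart has length less than $2MT_*$. Suppose that restart $j-1$ is long and $e_{j-1}\ge16\eps$. Then $\vartheta_{j-1}\le1/4$, so $e_j\le e_{j-1}/3$. Therefore $\Delta_j\le e_j\le\Delta_{j-1}/2$, and the length is not doubled after restart $j$. By Step 1, at most $J=\lceil\ln16/\ln(1/\chi)\rceil$ long restarts begin with a residual in $(\eps,16\eps)$. Thus all lengths are at most $2^{J+2}MT_*$, and the long restarts cost $O(T_*\ln(2\eps_0/\eps))$ in total.

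\emph{Step 3 (progress of a short restart).} We claim that $u:=\Delta_j/e_j\ge c_1(T/N)^2$, where $c_1>0$ depends only on $c$. If $M\le T<MT_*$, then \eqref{ratio} gives $1-u\le\chi+91(N/T)\sqrt u$. Since $u\le\sqrt u$ and $T<MN$, we get $1-\chi\le(M+91)(N/T)\sqrt u$, as required.

If $T<M$, consider only the first iteration, which is a line search along $g(z_j)$. By \eqref{qc} and \eqref{qg},
\[
\|\nabla f(z_j)\|^2\ge\gamma^2\mu e_j/2\ge\delta^2/\vartheta^2 .
\]
In particular, $g(z_j)\ne0$. The distance from $\nabla f(z_j)$ to the line $\R g(z_j)$ is at most $\delta$. Therefore
\[
\Delta_j\ge\frac{\|\nabla f(z_j)\|^2-\delta^2}{2L}\ge\frac{(1-\vartheta^2)e_j}{4N^2},
\]
and the claim follows because $T<M$.

\emph{Step 4 (cost of the short restarts).} Let the short restarts of a given length $T$ have the indices $a,\dots,b$. For $a<j<b$ we have $\Delta_j\le\Delta_{j-1}/2$. If $b>a$, Step 3 yields $c_1\eps(T/N)^2\le\Delta_{b-1}\le2^{a+1-b}\eps_0$. So these restarts cost at most
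\[
T\Big(2+\log_2\frac{N^2\eps_0}{c_1T^2\eps}\Big)
\]
iterations. The sum over the powers of two $T<MT_*$ is of order \eqref{new}.
\end{proof}

\section{Avoiding the Low-Dimensional Subproblems}\label{sec:sub}

The subproblems of Algorithm \ref{alg1} may be non-convex. We now show that the gain does not depend on the ability to solve them.

\begin{theorem}\label{nosub}
Let $f$, $g$ and $H$ be as in Theorem \ref{main}. Suppose that $L,\mu,\gamma,\delta$, a bound $\bar\eps\ge\eps_0$ and an integer $T\ge MT_*$ are given, where $M$ is a sufficiently large absolute constant. Then any accuracy $\eps\in(0,\bar\eps)$ with $\eps\ge196\delta^2/(\gamma^2\mu)$ is reached by a deterministic method that solves no subproblems. It uses at most $T\lceil\log_2(\bar\eps/\eps)\rceil$ inexact gradients and $O(\ln\frac{2L}{\gamma\mu})$ values of $f$ per gradient.
\end{theorem}

\begin{proof}
It is enough to reach the residual $\bar\eps/2$ in $T$ iterations whenever $\bar\eps\ge196\delta^2/(\gamma^2\mu)$. Put $R=\sqrt{2\bar\eps/\mu}$, $\sigma=2R/\sqrt T$ and $p_k=x_0-\sigma q_k$. We keep \eqref{cut} and \eqref{dil}, take $h_k=g(\hat x_k)$, and replace the two searches by the monotone steps below.

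By Jensen's inequality, $e^{\|q_k\|^2}\le e^{\|q_k\|^2/2}/\nu(\mathcal C_k)$. So \eqref{grun} gives $\|q_k\|\le\sqrt{2T}$. Together with \eqref{qg}, this yields $\|p_k-x^*\|\le4R$ and $\|p_k-x_k\|\le5R$.

\emph{Step 1 (choice of $\hat x_k$).} Let $\phi(t)=f(x_k+t(p_k-x_k))$. If $\phi(1)\le\phi(0)$, take $\hat x_k=p_k$. Otherwise find by bisection $0\le a<b\le1$ with $\phi(a)\le\phi(0)<\phi(b)$ and $b-a\le\gamma\mu/(1000L)$, and take $\hat x_k=x_k+a(p_k-x_k)$. Smoothness gives $\phi'(a)\ge-\frac{25}2LR^2(b-a)$. In both cases
\[
f(\hat x_k)\le f(x_k),\qquad\ip{\nabla f(\hat x_k)}{p_k-\hat x_k}\ge-\gamma\bar\eps/40 .
\]

\emph{Step 2 (choice of $x_{k+1}$).} Let $m=\max\{\ip{h_k}{s_k}-\delta,0\}$. Take the best of the points $\hat x_k-t_is_k$, where $t_i=2^im/(L\|s_k\|^2)$ and $0\le i\le\log_2(L/\mu)$. Conditions \eqref{qg} and \eqref{H} imply $H\succeq\mu I$. So some $t_i$ lies in $[t^*/2,t^*]$, where $t^*=m/\|s_k\|_H^2$. By \eqref{H}, the decrease is at least $3m^2/(8\|s_k\|_H^2)$. Hence \eqref{desc} holds.

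\emph{Step 3 (the residual).} By \eqref{qc} and Step 1, for every $k$,
\[
\gamma\eps_T\le\gamma\bar\eps/40+4R\delta+\ip{h_k}{p_k-x^*}.
\]
If $h_k=0$, the last term vanishes and we return $\hat x_k$. Otherwise apply Lemmas \ref{loc} and \ref{detlem} with $w=(x_0-x^*)/\sigma$. For some $k$ the last term is less than $4R\rho/\sqrt T$, which is at most $107\gamma\bar\eps/\sqrt M$ by the computation in Step 1 of the previous proof. Finally, $R\delta\le\sqrt2\gamma\bar\eps/14$. Thus $\eps_T\le(0.43+107/\sqrt M)\bar\eps\le\bar\eps/2$.
\end{proof}

\section{Lower Complexity Bound}

In this section a \emph{call} specifies an affine subspace $A$ of dimension at most $3$. The oracle returns a minimizer $y$ of $f$ on $A$, the value $f(y)$ and the exact gradient $\nabla f(y)$. This model contains first-order methods, the methods of \cite{KS}, and ours. The method may know $\gamma$, $\mu$ and all eigenvalues of $H$, but not its eigenvectors.

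\begin{theorem}\label{lower}
There is an absolute constant $C$ with the following property. Let $\gamma\in(0,1]$, let $T\ge\gamma^{-2}$ be an integer, let $n\ge d:=9T$, and let $\lambda_1\ge\dots\ge\lambda_n\ge\mu>0$. Put
\[
r=\min\{d,\lceil C\ln(T+2)\rceil\},\qquad\tilde\lambda=\frac1d\sum_{i=1}^d\min\{\lambda_i,\lambda_r\},
\]
and suppose that
\begin{equation}\label{cond}
\min\{\tilde\lambda,\ T\lambda_d\}\ge C\gamma^2\mu T^2 .
\end{equation}
Then for every deterministic method making $T$ calls there is a $\lambda_1$-smooth function satisfying \eqref{qc} and \eqref{qg}, with a curvature bound whose eigenvalues are $\lambda_1,\dots,\lambda_n$, on which the output has residual greater than $\eps_0/2$.
\end{theorem}

We first run the method on a function that is allowed to be strongly curved in every direction. We then rotate $H$ so that it is large on all the directions the method has explored, and change the function elsewhere. The three lemmas below are proved in Appendix \ref{appB}. Put
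\[
D=4T,\qquad G=16\gamma,\qquad K=400G^2D .
\]

\begin{lemma}\label{chain}
Write $x=(\xi,\zeta)\in\R^D\times\R^{n-D}$. There are a $K$-smooth function $F$, depending only on $\xi$ and $\|\zeta\|$, and a norm $\mathcal N\ge\|\cdot\|/\sqrt D$ such that:
\begin{itemize}
\item[(i)] $F(tx)\le t^\gamma F(x)$ for $t\in(0,1]$, $\ \frac12\mathcal N^2\le F\le18\mathcal N^2$, and $\|\nabla F\|\le2G\sqrt F$;
\item[(ii)] if $k\le T$ and $\xi_j=1$ for all $j\ge k$, then $\partial F/\partial\xi_j=0$ for all $j>k$;
\item[(iii)] if $\xi_j=1$ for all $j>T$, then $F(x)>\frac12F(\mathbf 1,0)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{rot}
Let $W\subset\R^d$ be a union of $T+2$ linear subspaces of dimension at most $4$. If $C$ is large enough, there is a symmetric matrix $H$ with eigenvalues $\lambda_1,\dots,\lambda_d$ such that $\|w-w'\|_H^2\ge\frac12\tilde\lambda\|w-w'\|^2$ for all $w,w'\in W$.
\end{lemma}

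\begin{lemma}\label{ext}
Let $F$ be a $K$-smooth function on $\R^d$ with property (i), and let $W\ne\{0\}$ be a union of linear subspaces. Suppose that $B=H/(2\cdot108^2)$ satisfies $B\succeq8G^2I$ and $\|w-w'\|_B^2\ge4K\|w-w'\|^2$ for all $w,w'\in W$. Then there is an $\|H\|$-smooth function $f$ with curvature bound $H$ such that $f=F$ and $\nabla f=\nabla F$ on $W$, $f(x)\ge\|x\|^2/(8D)$, and $f$ is $\gamma$-quasar-convex with respect to $0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
By translation and scaling, assume $x_0=0$ and $\mu=1/(4D)$. For orthonormal $v_1,\dots,v_D$, let $F_V(x)$ be the value of $F$ at $\xi_j=1+\ip{v_j}{x}$ and $\zeta=x-\sum_j\ip{v_j}{x}v_j$. This is an isometric copy of $F$ with the minimizer $x^*=-\sum_jv_j$.

When the $k$-th call $A_k$ is made, choose $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to all points of $A_1,\dots,A_k$. All later vectors will also be orthogonal to $A_k$, so $\xi_j=1$ on $A_k$ for $j\ge k$. By (ii), the values and gradients of $F_V$ on $A_k$ are determined by $v_1,\dots,v_k$, and the call can be answered. Let $A_{T+1}$ consist of the output point, and let $A_0=\{0\}$. Choose $v_{T+1},\dots,v_D$ orthogonal to all the $A_k$. By (iii), the value of $F_V$ at the output exceeds $F_V(0)/2$.

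The sets $A_k$ and the vectors $v_j$ span a space of dimension at most $8T+1$. Let $U$ be a $d$-dimensional subspace containing it. The gradient $\nabla F_V(x)$ is a combination of $x$ and the $v_j$, so it lies in $U$ for $x\in U$.

Move the origin to $x^*$ and put $W=\bigcup_{k=0}^{T+1}\operatorname{Lin}(A_k-x^*)$. Take $H$ on $U$ from Lemma \ref{rot}. Condition \eqref{cond} says that $\lambda_d\ge C\gamma^2/16$ and $\tilde\lambda\ge C\gamma^2T/16$. So for large $C$, Lemma \ref{ext} applies to the restriction of $F_V$ to $U$. Add $\frac\mu2\|\cdot\|^2$ on $U^\perp$ to the resulting function, and extend $H$ to $U^\perp$ with the eigenvalues $\lambda_{d+1},\dots,\lambda_n$.

The function obtained has all the required properties. On every $A_k$ it has the same values and gradients as $F_V$. Hence all the answers are valid for it, and the method returns the same point.
\end{proof}

\begin{corollary}\label{power}
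Let $\alpha\ge0$, $\lambda_i=\max\{Li^{-\alpha},\mu\}$ and $\varkappa=L/(\gamma^2\mu)\ge3$. Put
\[
\Theta=\begin{cases}
\varkappa^{1/(2+\alpha)},&0\le\alpha<1,\\
(\varkappa\ln\varkappa)^{1/3},&\alpha=1,\\
\varkappa^{1/3},&1<\alpha\le2,\\
\varkappa^{1/(1+\alpha)},&\alpha>2.
\end{cases}
\]
Then $T_*=O(\Theta+\gamma^{-2})$. Conversely, let $C_\alpha\gamma^{-2}\ln\varkappa\le\Theta\le n$ for a sufficiently large $C_\alpha$. Then every deterministic method needs $\Omega(\Theta)$ calls to halve the residual in the worst case if $\alpha\notin(1,2]$, and $\Omega(\Theta(\ln\varkappa)^{(1-\alpha)/3})$ calls if $\alpha\in(1,2]$. All constants depend only on $\alpha$.
\end{corollary}

\begin{proof}
For $\alpha<1$, $\alpha=1$ and $\alpha>1$, the sum $\sum_{i\le T}i^{-\alpha}$ is $O(T^{1-\alpha})$, $O(\ln2T)$ and $O(1)$ respectively. This bounds $\bar\lambda_T$. Since $\sum_{i\le p}\ln(p/i)\le p$ for every $p>0$, we also have $\ell_T\le\max\{\mu,L(4\alpha/T)^\alpha\}$. The bound on $T_*$ follows from \eqref{Tstar}.

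In the same three cases, $d\tilde\lambda/L$ is $\Omega(T^{1-\alpha})$, $\Omega(\ln T)$ and $\Omega((\ln T)^{1-\alpha})$ for large $T$. Also $T\lambda_d\ge9^{-\alpha}LT^{1-\alpha}$. So \eqref{cond} holds when $T$ is a small constant multiple of the claimed lower bound. The assumption on $\Theta$ ensures $\gamma^{-2}\le T\le n/9$.
\end{proof}

\begin{remark}
For quadratics the exponent $1/(2+\alpha)$ is attainable for every $\alpha$ \cite{AL,Liu}. Corollary \ref{power} shows that for $\alpha>1$ this fails already at $\gamma=1$. In that case the hard functions also satisfy the PL-condition with constant $\mu/4$, by \eqref{qc} and \eqref{qg}, so they belong to the class considered in \cite{KS}.
\end{remark}

\section*{Conclusion}

With a Gaussian centroid in place of the sum of gradients, and with space dilation in the descent step, Nemirovski's CG method adapts to the unknown curvature spectrum of a quasar-convex function. It does not accumulate the gradient error and needs no tuning. For polynomially decaying spectra, its three complexity exponents are optimal.

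The lower bound concerns one halving of the residual by a deterministic method, and it does not match the upper bound when $O(\ln T)$ outlying eigenvalues dominate the spectrum. Randomized methods, such spectra, and a cheap substitute for the centroid remain open. We have not tested the method numerically.

\appendix

\section{Lemmas for the Upper Bound}\label{appA}

\subsection{Proof of Lemma \ref{loc}}
Suppose that $\ip{h_k}{w-q_k}\ge2\rho$ for all $k<T$. Let
\[
Q=\{z:\ |\ip{h_k}{z}|\le2\rho\ \text{ for all }k<T\}.
\]
Then $w+Q\subset\mathcal C_T$. Since $Q$ is symmetric,
\[
\nu(w+Q)=e^{-\|w\|^2/2}\int_Q\cosh\ip{w}{z}\,d\nu(z)\ge e^{-T/8}\nu(Q).
\]
Let $B$ be the matrix in \eqref{det}, and let $Z$ be a centered Gaussian vector with covariance $B^{-1}$. As $B\succeq I$, comparison of the densities gives
\[
\nu(Q)\ge(\det B)^{-1/2}\Pr(Z\in Q)\ge e^{-T/4}\Pr(Z\in Q).
\]
Each $\ip{h_k}{Z}$ has variance at most $\rho^2$, because $B\succeq\rho^{-2}h_kh_k^\top$. \v{S}id\'ak's inequality \cite{Sidak} states that $\Pr(|X_k|\le c_k\ \forall k)\ge\prod_k\Pr(|X_k|\le c_k)$ for every centered Gaussian vector $(X_k)$. Hence $\Pr(Z\in Q)\ge0.95^T$. Altogether, $\nu(\mathcal C_T)\ge(0.95\,e^{-3/8})^T>0.65^T$, which contradicts \eqref{grun}.\qed

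\subsection{Proof of Lemma \ref{detlem}}
Let $0\prec P\preceq I$. Replace $I$ by $P^{-1}$ in \eqref{det} and add the rank-one terms one at a time. The matrix determinant lemma bounds the left-hand side of \eqref{det} by
\begin{equation}\label{split}
-\ln\det P+\sum_{k<T}\ln\big(1+\|h_k\|_P^2/\rho^2\big).
\end{equation}
We choose $P$ according to which term attains the minimum in $\mathcal E$.

\emph{First term.} Take $P=P_T$. Then $-\ln\det P=T\ln\frac54\le T/4$ and $\|h_k\|_P\le\|h_k\|_{P_k}=\ip{h_k}{s_k}$. The positive semidefinite matrix $\sum_ks_ks_k^\top=5(I-P_T)$ has rank at most $T$ and norm at most $5$. Hence $\sum_k\|s_k\|_H^2\le5T\bar\lambda_T$. By \eqref{desc} and the Cauchy--Schwarz inequality,
\[
0<\sum_k\ip{h_k}{s_k}\le T\delta+\sqrt{15T\bar\lambda_T(\eps_0-\eps_T)}\le T\rho/4 .
\]
Since $\ln(1+t^2)\le t$ for $t\ge0$, the sum in \eqref{split} is at most $T/4$.

\emph{Second term.} Let $P$ have the eigenvectors of $H$ and the eigenvalues $\min\{1,\ell_T/\lambda_i\}$. Then $-\ln\det P\le T/4$ and $P\preceq\ell_TH^{-1}$. Minimizing \eqref{H} over $y$ gives $\|\nabla f(\hat x_k)\|_{H^{-1}}^2\le2\eps_0$. So $\|h_k\|_P\le\delta+\sqrt{2\ell_T\eps_0}\le\rho/2$, and the sum in \eqref{split} is again at most $T/4$.\qed

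\section{Lemmas for the Lower Bound}\label{appB}

\subsection{Proof of Lemma \ref{chain}}

\emph{Step 1 (construction).} Define the $C^1$ functions
\[
\psi(s)=\begin{cases}2s^2,&|s|\le\frac12,\\1-2(1-|s|)^2,&\frac12\le|s|\le1,\\1+2(|s|-1)^2,&|s|\ge1,\end{cases}
\qquad
\omega(s)=\begin{cases}0,&s\le-\frac\gamma2,\\(s+\frac\gamma2)^2/\gamma,&-\frac\gamma2\le s\le0,\\s+\frac\gamma4,&s\ge0.\end{cases}
\]
Then $s_+\le\omega(s)\le s_++\gamma/4$ and $0\le\omega'\le1$. Also $\psi'(1)=0$, $|\psi''|\le4$, $\frac23s^2\le\psi(s)\le2s^2$ and
\begin{equation}\label{psi}
s\psi'(s)\ge0,\qquad\psi(s)\le\tfrac12s\psi'(s)+\mathbf 1_{\{|s|\ge1/2\}} .
\end{equation}
For $1\le j\le D$ let $\tau_j=\max\{\frac12,\sqrt{(D-j+1)/D}\}$, and put
\begin{gather*}
b(x)=\Big(\frac1D\sum_{j=1}^D\psi(\xi_j)+\frac{\|\zeta\|^2}D\Big)^{1/2},\\
a_0=3(b-1),\qquad a_j=13\gamma|\xi_j|+3b-\omega(b-\tau_j),\\
\Phi=\max_{0\le j\le D}a_j,\qquad F(x)=\min_y\Big\{\Phi(y)^2+\frac K2\|x-y\|^2\Big\}.
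\end{gather*}
Note that $2b\le3b-\omega(b-\tau_j)\le\min\{3b,\,2b+1\}$ and $\frac{2}{3D}\|x\|^2\le b^2\le\frac2D\|x\|^2$. So the norm $\mathcal N(x)=13\gamma\|\xi\|_\infty+\|x\|/\sqrt D$ satisfies $\mathcal N\le\Phi\le3\sqrt2\,\mathcal N$.

\emph{Step 2 (smoothness).} The function $b^2$ is nonnegative and $(4/D)$-smooth. Hence $\|\nabla b\|^2\le2/D$, and $\|\nabla^2b\|\le4/(Db)$ almost everywhere. Since $\gamma\sqrt D\ge2$, all the $a_j$ are $G$-Lipschitz.

Replace $|\xi_j|$ by $\pm\xi_j$. Then $\Phi^2$ is a maximum of finitely many $C^{1,1}$ functions $a_+^2$, where
\[
a_+\le18\gamma\sqrt D\,b,\qquad
\|\nabla^2a\|\le\frac{12}{Db}+\frac{4}{\gamma D}\mathbf 1_{\{b\le1\}}\le\frac{16}{\gamma Db}.
\]
Thus $\nabla^2(a_+^2)\succeq2a_+\nabla^2a\succeq-288I$, so $\Phi^2+144\|\cdot\|^2$ is convex. We have $K\ge2\cdot288$. So the problem defining $F$ is strongly convex, and the Moreau envelope $F$ is $K$-smooth. Its gradient is $K(x-y)\in\partial\Phi^2(y)$, where $y$ is the minimizer. This gives $\|\nabla F(x)\|\le2G\Phi(y)\le2G\sqrt{F(x)}$. The Lipschitz property of $\Phi$ also gives
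\begin{equation}\label{close}
0.99\,\Phi^2\le\frac{K}{K+2G^2}\,\Phi^2\le F\le\Phi^2 .
\end{equation}

\emph{Step 3 (growth along rays).} Fix $x\ne0$, and let a dot denote the derivative along $t\mapsto tx$ at $t=1$. Let $J$ be the number of indices with $|\xi_j|\ge\frac12$. By \eqref{psi}, $\dot b\ge0$ and $b^2\le b\dot b+J/D$. Hence
\[
b\le\dot b+\sqrt{J/D}.
\]
We show that $\dot a_j\ge\gamma\Phi/2$ whenever $a_j=\Phi$. For $j=0$ we have $\dot a_0=3\dot b\ge a_0$. For $j\ge1$ we have $\dot a_j\ge13\gamma|\xi_j|+2\dot b$, so
\[
\Phi\le13\gamma|\xi_j|+3b\le\tfrac32\dot a_j+3\sqrt{J/D}.
\]
This suffices if $J=0$. Otherwise let $i$ be the first index with $|\xi_i|\ge\frac12$. Then $\sqrt{J/D}\le\tau_i$, so $b-\tau_i\le\dot b$. The inequality $a_j\ge a_i$ now gives
\[
13\gamma|\xi_j|+3b\ge\tfrac{13}2\gamma+3b-\dot b-\tfrac\gamma4 .
\]
Hence $\dot a_j\ge6\gamma$, and $\Phi\le(\frac32+\frac1{2\gamma})\dot a_j\le2\dot a_j/\gamma$.

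It follows that $t^{-\gamma}\Phi(tx)^2$ is non-decreasing in $t>0$. Using the point $ty$ in the definition of $F(tx)$, we get $F(tx)\le t^\gamma F(x)$ for $t\le1$. This completes (i).

\emph{Step 4 (proof of (ii)).} Here $b(x)\ge\tau_k$. So for $j>k$,
\[
a_k(x)-a_j(x)=\tau_k-\tau_j\ge\frac1{2D}.
\]
Let $y$ minimize $\Phi(y)^2+\frac K2\|x-y\|^2$ with the coordinates $k+1,\dots,D$ fixed at $1$. Moving from $y$ towards $x$ shows that $K\|x-y\|\le2G\Phi(y)$.

Suppose that $a_j(y)=\Phi(y)$ for some $j>k$. Then $3(b(y)-1)\le\Phi(y)\le14+2b(y)$, so $b(y)\le17$ and $\Phi(y)\le48$. Hence
\[
a_k(y)-a_j(y)\ge\frac1{2D}-\frac{192G^2}K>0,
\]
a contradiction. So the pieces active at $y$ depend on the fixed coordinates only through $b$. Their derivatives in these coordinates vanish, because $\psi'(1)=0$. Thus $y$ is stationary for the unconstrained problem, and is its solution. Now (ii) follows from $\nabla F(x)=K(x-y)$.

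\emph{Step 5 (proof of (iii)).} We have $\Phi(\mathbf 1,0)=\frac{51}4\gamma+3$. If $\xi_j=1$ for all $j>T$, then $b\ge\tau_{T+1}=\sqrt3/2$, and
\[
\Phi\ge a_{T+1}=\tfrac{51}4\gamma+2b+\tau_{T+1}\ge\tfrac{\sqrt3}2\,\Phi(\mathbf 1,0).
\]
It remains to apply \eqref{close}.\qed

\subsection{Proof of Lemma \ref{rot}}
If $r=d$, then $\tilde\lambda=\lambda_d$ and any such $H$ works. Otherwise let $O$ be a uniformly random orthogonal matrix, let $c_i=\min\{\lambda_i,\lambda_r\}$, and put
\[
H=O^\top\operatorname{diag}(\lambda_i)\,O\ \succeq\ \tilde H=O^\top\operatorname{diag}(c_i)\,O .
\]
For a fixed unit vector $z$, the number $\|z\|_{\tilde H}^2$ is distributed as $\sum c_i\eta_i^2/\sum\eta_i^2$ with independent standard Gaussian $\eta_i$. By \cite[Lemma 1]{LM}, for nonnegative weights $a_i$ and $t>0$,
\[
\Pr\Big(\Big|\sum a_i(\eta_i^2-1)\Big|>2\|a\|_2\sqrt t+2\|a\|_\infty t\Big)\le2e^{-t}.
\]
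Both $a=c$ and $a=\mathbf 1$ satisfy $\|a\|_\infty\le\|a\|_1/r$ and $\|a\|_2\le\|a\|_1/\sqrt r$. Take $t=r/1000$. With probability at least $1-4e^{-t}$, the numerator and the denominator are both within $10\%$ of their means. In that case $|\|z\|_{\tilde H}^2-\tilde\lambda|\le\tilde\lambda/4$.

The differences $w-w'$ lie in $(T+2)^2$ subspaces of dimension at most $8$. The unit sphere of each has a $\frac14$-net of at most $9^8$ points. For large $C$ we have $4\cdot9^8(T+2)^2e^{-t}<1$, so some $O$ satisfies the last inequality on all the nets. The largest absolute value of a quadratic form on a sphere is at most twice its largest absolute value on a $\frac14$-net. Applying this to $\tilde H-\tilde\lambda I$ proves the lemma.\qed

\subsection{Proof of Lemma \ref{ext}}
Put $L=\|H\|$, and define
\begin{gather*}
p_w(x)=F(w)+\ip{\nabla F(w)}{x-w}+\tfrac12\|x-w\|_B^2,\\
u(x)=\inf_{w\in W}p_w(x),\qquad v(x)=\inf_{s\ge1}s^{-\gamma}u(sx),\\
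f(x)=\inf\sum_i\alpha_i\Big(v(x+e_i)+\frac L2\|e_i\|^2\Big).
\end{gather*}
The last infimum is over finite families with $\alpha_i\ge0$, $\sum\alpha_i=1$ and $\sum\alpha_ie_i=0$. Equivalently, $f+\frac L2\|\cdot\|^2$ is the convex envelope of $v+\frac L2\|\cdot\|^2$. Clearly $f\le v\le u\le p_w$.

\emph{Step 1 (growth).} By (i) and $B\succeq8G^2I$,
\[
|\ip{\nabla F(w)}{x-w}|\le\tfrac12F(w)+\tfrac14\|x-w\|_B^2 .
\]
So $\frac14Z\le u\le27Z$, where $Z(x)=\inf_{w\in W}\{\mathcal N(w)^2+\|x-w\|_B^2\}$. Since $W$ is a cone, $Z$ is homogeneous of degree $2$. Therefore $v\ge Z/4$, and the infimum defining $v$ may be restricted to $s\le108$. As $8G^2\ge1/D$, we have $Z(x)\ge\|x\|^2/(2D)$. By Jensen's inequality, $f(x)\ge\|x\|^2/(8D)$. Also $f(0)\le p_0(0)=0$.

\emph{Step 2 (curvature).} For $s\le108$, the function $s^{-\gamma}p_w(sx)$ is quadratic with Hessian $s^{2-\gamma}B\preceq H$. Concavity after subtracting $\frac12\|\cdot\|_H^2$ is preserved by infima, shifts and convex combinations. So $f-\frac12\|\cdot\|_H^2$ is concave, while $f+\frac L2\|\cdot\|^2$ is convex. Hence $f$ is $L$-smooth and satisfies \eqref{H}.

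\emph{Step 3 (quasar-convexity).} By definition, $v(tx)\le t^\gamma v(x)$ for $t\in(0,1]$. Replacing $e_i$ by $te_i$ gives the same inequality for $f$. Differentiating at $t=1$, we obtain $\ip{\nabla f(x)}{x}\ge\gamma f(x)$.

\emph{Step 4 (agreement on $W$).} Let $w,w'\in W$. The hypothesis implies $\|B\|\ge4K$ and
\[
K\|x-w\|^2\le\tfrac12\|w-w'\|_B^2+2K\|x-w'\|^2\le\|x-w\|_B^2+\tfrac32\|B\|\,\|x-w'\|^2 .
\]
By smoothness, $p_w(x)\ge F(x)-\frac K2\|x-w\|^2+\frac12\|x-w\|_B^2$. Taking the infimum over $w$, we get
\[
u(x)\ge F(x)-\tfrac34\|B\|\,\|x-w'\|^2 .
\]
Apply this to $sx$ and $sw'$ with $1\le s\le108$. Using $F(sx)\ge s^\gamma F(x)$, $108^2\|B\|=L/2$ and $K\le L/4$, we obtain
\[
v(x)\ge F(x)-\tfrac38L\|x-w'\|^2\ge F(w')+\ip{\nabla F(w')}{x-w'}-\tfrac L2\|x-w'\|^2 .
\]
The right-hand side becomes affine after adding $\frac L2\|x\|^2$, so it is also a lower bound for $f$. Thus $f$ lies between this paraboloid and $p_{w'}$. Both have the value $F(w')$ and the gradient $\nabla F(w')$ at $w'$, and therefore so does $f$.\qed

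\end{document}
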